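# Iterative RELIEF as a Katz Centrality: Convergence, Limit Weights and Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** I-RELIEF repeatedly re-estimates feature weights on one training set. Which features does the repetition find that the first step misses? We study this question for $I$ independent uniform binary features, a balanced label that depends on finitely many of them, and $N$ samples, with $N$ polynomially smaller than $\sqrt I$. We prove that the unmodified algorithm converges when its kernel width exceeds $\sigma_*\approx0.2507\sqrt I/N$ by a fixed factor. Up to sampling noise, its limit is a Katz centrality of the graph of feature interactions. For labels with main effects and pairwise interactions, a feature at distance $d\ge1$ from the main effects outranks all irrelevant features once $N$ passes a sharp threshold of order $(I^d\log I)^{1/(2d+1)}$. A feature disconnected from the main effects is weighted like noise. We also prove that $\sigma_*$ is the exact boundary of the regime in which these results are obtained.

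**Keywords:** Feature weighting, RELIEF, iterative algorithm, feature interaction, Katz centrality, sample complexity.

## I. Introduction

A feature can be independent of the class label and still be informative in combination with other features. RELIEF [2] is widely used because it responds to such interactions without enumerating them. Its ability to do so deteriorates when irrelevant features dominate the distances, and iteration is the usual remedy [4].

Sun's I-RELIEF [1], shown in Fig. 1, feeds the current weights back into the distances. Sun showed that it converges for all sufficiently large kernel widths, and applied it to microarrays with thousands of features and at most about a hundred samples. His theorem gives no value for the width and does not describe the limit. We ask what this limit is when features greatly outnumber samples, and which relevant features it identifies.

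> **I-RELIEF Algorithm**
>
> (1) Given $\{(\mathbf x_n,y_n)\}_{n=1}^N$ and a kernel width $\sigma$, set $\mathbf w^{(0)}=\mathbf 1/I$. For $t=0,1,\dots$ perform (2)–(5).
>
> (2) Kernel: $\Gamma_{ni}=\exp\big(-\sum_jw_j^{(t)}|x_n^{(j)}-x_i^{(j)}|/\sigma\big)$ for $n\neq i$.
>
> (3) Hit and miss probabilities: $\pi_{ni}=\Gamma_{ni}/\sum_{m\ne n:\,y_m=y_i}\Gamma_{nm}$.
>
> (4) Non-outlier probabilities: $\gamma_n=\sum_{m\ne n:\,y_m=y_n}\Gamma_{nm}/\sum_{m\ne n}\Gamma_{nm}$.
>
> (5) Update: $\nu_j=-\frac1N\sum_{n\ne i}\gamma_n\pi_{ni}y_ny_i|x_n^{(j)}-x_i^{(j)}|$ and $\mathbf w^{(t+1)}=\boldsymbol\nu^+/\|\boldsymbol\nu^+\|_2$.

Fig. 1. Pseudo-code of I-RELIEF [1] for labels $y_n=\pm1$.

Earlier accounts of interactions in the RELIEF family rest mainly on population calculations [3] and simulation [4], [5]. The closest recovery theorems concern other algorithms. Liu and Ruan [6] recover hierarchical interactions from about $\log I$ samples with a penalized, stagewise kernel procedure; see also [7]. Zhu et al. [8] learn the staircase functions of [9] from any positive power of $I$ samples by reweighted kernel regression, using fresh data at every step. These are sufficient conditions, and their exponents do not depend on the depth of the hierarchy. I-RELIEF has no sparsity penalty and reuses its data. It therefore keeps a constant fraction of the irrelevant features, which then take part in its dynamics. We know of no recovery theorem for it.

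In Section II, we rewrite I-RELIEF as an iteration on $N\times N$ matrices and linearize it. We prove convergence in Section III. In Section IV, we identify the limit as a Katz centrality [10]. Such centralities have been applied to explicitly estimated gene interaction networks [11], whereas I-RELIEF produces one without examining any pair of features. Section V derives the sample sizes, Section VI treats narrower kernels, and Section VII concludes.

### A. Main Contributions

- We determine the limit weights of I-RELIEF. For pairwise models, this gives necessary and sufficient sample sizes, with exact constants and exponents $1/3,\,2/5,\,3/7,\dots$ according to the distance from a main effect.
- We determine the effect of reusing the sample. The irrelevant features form a feedback loop with gain $\rho=\sigma_*/\sigma$. For $\rho<1$, the loop amplifies each interaction by $1/(1-\rho^2)$. For $\rho>1$, it is unstable.

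Our proofs compare runs with and without part of the data, an idea used for gradient methods in [12]. The results are asymptotic, and we report no experiments. They describe I-RELIEF itself, which by our lower bounds needs more samples than the procedures of [6], [8].

## II. Matrix Approach to I-RELIEF Algorithm

### A. Data Model

The samples are independent and identically distributed. We take $x_n^{(j)}=(1+s_{nj})/2$, where $S=(s_{nj})$ is an $N\times I$ matrix of independent uniform signs with columns $\mathbf s_j$. The labels $y_n\in\{\pm1\}$ satisfy
$$\mathbb E[y_n\mid\mathbf x_n]=f(s_{n1},\dots,s_{nr}),\qquad f(s)=\sum_{E\subseteq R}\hat f(E)\prod_{j\in E}s_j,\qquad R=\{1,\dots,r\}.$$
The function $f$ is fixed, and $\hat f(\emptyset)=0$. Features $k>r$ are *irrelevant*. The *type* of sample $n$ is $(s_{n1},\dots,s_{nr},y_n)$. Throughout, $I\to\infty$ and, for a fixed $\delta>0$,
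$$I^\delta\le N\le I^{1/2-\delta}.\tag{1}$$

The strengths of the main effects and pairwise interactions are $b_j=\hat f(\{j\})^2$ and $W_{ij}=\hat f(\{i,j\})^2$, with $W_{jj}=0$.

**Definition 1.** *Let $R_{-1}=\emptyset$. Let $R_m$ consist of those $j$ for which $\hat f(E\cup\{j\})\ne0$ for some $E\subseteq R_{m-1}\setminus\{j\}$. The depth $d_j$ is the least $m$ with $j\in R_m$, and is infinite if there is none. For finite $d_j$, put $c_j=(W^{d_j}\mathbf b)_j$.*

Finite depth means that the feature is reached by a staircase in the sense of [9]. If $f$ has degree at most two, then $d_j$ is the distance from $j$ to the main effects in the graph of $W$, and $c_j>0$. In general, $W_{ji}>0$ implies $d_j\le d_i+1$. Hence $(W^m\mathbf b)_j=0$ for $m<d_j$, and
$$c_j=\sum_{i:\,d_i=d_j-1}W_{ji}c_i\qquad(1\le d_j<\infty).\tag{2}$$

For a standard normal variable $G$, define
$$p=\Pr(|G|>1)\approx0.3173,\qquad q=\mathbb E[G^2;|G|>1]\approx0.8013,\qquad\kappa=\sqrt{2q}.$$
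We use the parameters
$$\Lambda=\frac{\sqrt I}N,\quad\sigma_*=\frac p\kappa\Lambda,\quad\rho=\frac{\sigma_*}\sigma,\quad\epsilon=\frac1{2\kappa\sigma\Lambda}=\frac\rho{2p\Lambda^2},\quad\theta=\frac qp\rho,\quad\gamma=\frac1{1+e^{-2\theta}}.$$
We also write $\ell=\log I$ and $\xi_j=\mathbf y^T\mathbf s_j/\sqrt N$. The ratio $\rho$ is always bounded. Constants $C$ may depend on that bound, on $f$ and on $\delta$.

### B. Matrix Form

For $N\times N$ matrices, let $\langle A,B\rangle=N^{-2}\operatorname{tr}(A^TB)$, with norm $\|\cdot\|$. Matrix error terms are measured in this norm. The largest absolute entry satisfies $\|A\|_\infty\le N\|A\|=\|A\|_F$. The Euclidean norm of a vector is $|\cdot|$. Set
$$Z_j=\mathbf s_j\mathbf s_j^T-\mathrm{Id},\qquad Y=\mathbf y\mathbf y^T-\mathrm{Id},$$
so that $\|Z_j\|\le1$ and $\langle Y,Z_j\rangle=(\xi_j^2-1)/N$.

Since $|x_n^{(j)}-x_i^{(j)}|=(1-s_{nj}s_{ij})/2$, the kernel $\Gamma_{ni}$ is proportional to $e^{L_{ni}}$, where $L=\sum_jw_jZ_j/(2\sigma)$. Define the zero-diagonal matrix
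$$M(L)_{ni}=\frac N{2\gamma}\gamma_n\pi_{ni}y_ny_i .$$
Because $\sum_i\pi_{ni}y_i=0$, we have $\nu_j=\gamma\langle M(L),Z_j\rangle$.

For a set $J$ of deleted features, let $h_j^J(A)=\langle A,Z_j\rangle^+$ if $j\notin J$, and $h_j^J(A)=0$ otherwise. Put
$$\mathbf u^J(A)=\frac{\mathbf h^J(A)}{2\sigma|\mathbf h^J(A)|},\qquad F^J(A)=\sum_ju_j^J(A)Z_j .$$
We omit $J$ when it is empty, and assign the value zero to undefined expressions. I-RELIEF is then the iteration $L^{t+1}=F(M(L^t))$.

### C. Linearization

Let $D=\operatorname{diag}(\mathbf y)$. Let $e_\pm$ be the indicator vectors of the two classes, scaled to unit length, and put $e_0=(e_++e_-)/\sqrt2$ and $e_1=De_0$. The projection $P=\mathrm{Id}-e_0e_0^T-e_1e_1^T$ commutes with $D$. Writing $B^s$ for the symmetric part of $B$, define
$$\begin{aligned}
\bar QB&=qB^s-(q-p)(\mathrm{Id}-e_1e_1^T)B^s(\mathrm{Id}-e_1e_1^T),\\
\mathcal QB&=(\rho/p)\big(\bar QB-q(e_1^TBe_1)e_1e_1^T\big),\\
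\mathcal MV&=DVPD+2(1-\gamma)Ve_1e_1^T .
\end{aligned}$$
The next two lemmas are proved in the Appendix.

**Lemma 1.** *There is an event $\mathcal G$, invariant under permutations of the samples and of probability tending to one, on which the following hold uniformly over zero-diagonal $B$ and feature sets $K$.*

*(i) The frequency of each type is within $o(1)$ of its probability, and no type of probability zero occurs. The empirical distribution function of the $\xi_j$ is uniformly within $o(1)$ of that of $G$.*

*(ii) $\sum_{j:\,\xi_j^2>1}\langle B,Z_j\rangle Z_j=2\Lambda^2\big(\bar QB+o(\|B\|)\big)$.*

*(iii) $\sum_{j\in K}\langle B,Z_j\rangle^2\le\big(C\sqrt{|K|/I}+o(1)\big)\Lambda^2\|B\|^2$. In particular, by duality, $\|\sum_jv_jZ_j\|\le C\Lambda|\mathbf v|$ for every $\mathbf v$.*

*(iv) If $|K|\le\ell\sqrt I$, the column submatrix $S_K$ has operator norm at most $C\ell I^{1/4}$.*

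Let $\mathcal B_\eta$ be the set of symmetric zero-diagonal $L$ with $\|L-\theta Y\|_\infty\le\eta$. The symbol $\omega$ denotes any scalar, vector or matrix of size at most $C\eta^{1/6}+o(1)$. The $o(1)$ term is independent of $\eta$, so $\eta$ may itself tend to zero.

**Lemma 2.** *On $\mathcal G$, the following hold for sufficiently small $\eta$ and all $|J|\le r+1$.*

*(a) For $L,L'\in\mathcal B_\eta$, we have $\|M(L)-Y\|_\infty\le C\eta+o(1)$ and*
$$M(L)-M(L')=\mathcal M(L-L')+\omega\|L-L'\|.$$
*Also, $M$ is $C$-Lipschitz on $\{\|L\|_\infty\le1\}$, and $\|2\gamma M(L)-Y\|_\infty=o(1)$ when $\|L\|_\infty=o(1)$.*

*(b) $F^J(Y)=\theta Y+o(\rho)$. For zero-diagonal $A,A'$ with $\|A-Y\|,\|A'-Y\|\le\eta$,*
$$|\mathbf h^J(A)|=(\kappa+\omega)\Lambda,\qquad|\mathbf u^J(A)-\mathbf u^J(A')|\le C\|A-A'\|/\sigma,$$
$$F^J(A)-F^J(A')=\mathcal Q(A-A')+\rho\omega\|A-A'\|.$$

Thus the linear part of one iteration is $\mathcal T=\mathcal Q\mathcal M$. Decompose a symmetric matrix as
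$$V=V_\perp+(e_1\alpha^T+\alpha e_1^T)+(e_0\beta^T+\beta e_0^T)+V_\parallel ,$$
where $V_\perp=PVP$, $\alpha=PVe_1$, $\beta=PVe_0$ and $V_\parallel=(\mathrm{Id}-P)V(\mathrm{Id}-P)$. Substitution shows that $\mathcal T$ acts by
$$\begin{aligned}
V_\perp&\mapsto\rho DV_\perp D,&\alpha&\mapsto\chi\alpha+\tfrac\theta2D\beta,\\
V_\parallel&\mapsto\chi\,(e_0^TVe_1)(e_0e_1^T+e_1e_0^T),\qquad&\beta&\mapsto\tfrac\rho2D\alpha,
\end{aligned}\tag{3}$$
where $\chi=\theta(1-\gamma)\le\theta e^{-2\theta}<0.19$.

Introduce the equivalent Hilbert norm
$$\|V\|_*^2=\|V_\perp\|^2+\|V_\parallel\|^2+N^{-2}\big(|\alpha|^2+(q/p)|\beta|^2\big).$$
In this norm, both couplings between $\alpha$ and $\beta$ have size $\frac\rho2\sqrt{q/p}<0.8\rho$. Consequently,
$$\|(\mathcal TV)_\perp\|=\rho\|V_\perp\|,\qquad\|\mathcal TV-(\mathcal TV)_\perp\|_*\le(0.19+0.8\rho)\|V-V_\perp\|_*.\tag{4}$$

We finally record the effect of deleting features. Let $J\subset J'$ with $|J'|\le r+1$, and let $A=Y+o(1)$. Write $u_j=u_j^J(A)$ and $U=\sum_{j\in J'\setminus J}u_j$. Then
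$$F^J(A)-F^{J'}(A)=\sum_{j\in J'\setminus J}u_jZ_j+\mu Y+o(U),\qquad|\mu|\le CU.\tag{5}$$
Indeed, outside $J'$ the vector $\mathbf u^J$ equals $\mathbf u^{J'}$ multiplied by $(1-4\sigma^2\sum_{J'\setminus J}u_j^2)^{1/2}$. Since $u_j\le C\epsilon$ and $\sigma^2\epsilon=p/(2\kappa^2\rho)$, this factor is $1-O(U/\rho)$. Lemma 2 gives $F^{J'}(A)=\theta Y+o(\rho)$, and (5) follows.

## III. Convergence Analysis

**Theorem 1.** *Suppose that $\rho\le1-\delta$. There are constants $C$ and $\bar\rho<1$ such that, with probability tending to one, I-RELIEF has a limit $\mathbf w^*$ and*
$$|\mathbf w^{(t)}-\mathbf w^*|\le C\bar\rho^{\,t}.$$
*Moreover, $\pi_{ni}=(2+o(1))/N$ uniformly over all pairs $n\ne i$ and all iterations.*

By (4) and Lemma 2, we can fix $\eta>0$ such that, on $\mathcal G$, each map $F^J\circ M$ has Lipschitz constant at most $\bar\rho<1$ on $\mathcal B_\eta$ in the norm $\|\cdot\|_*$. This alone does not prove the theorem. The contraction controls a mean square, whereas membership in $\mathcal B_\eta$ requires control of every entry.

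We therefore construct auxiliary runs. Let $[L]$ be the point of $\mathcal B_\eta$ nearest to $L$ in $\|\cdot\|_*$. This projection is nonexpansive and depends only on the labels. For $|J|\le r+1$, define
$$L^{J,0}=\frac1{2\sigma I}\sum_{j\notin J}Z_j,\qquad A^{J,0}=2\gamma M(L^{J,0}),$$
$$L^{J,t}=F^J(A^{J,t-1}),\qquad A^{J,t}=M([L^{J,t}])\qquad(t\ge1).$$
Run $J$ uses only the labels and the columns outside $J$, and is equivariant under permutations of the samples. On $\mathcal G$, Banach's fixed point theorem gives limits $L^{J,\infty}$ and $A^{J,\infty}$, approached with error at most $C\bar\rho^{\,t}$.

Since $\|L^{J,0}\|_\infty\le1/(2\sigma)=o(1)$, Lemma 2 gives $L^{J,1}=\theta Y+o(1)$. It also gives $F^J(M(\theta Y))=\theta Y+o(1)$. The contraction then yields
$$\sup_{t\ge1}\|L^{J,t}-\theta Y\|=o(1),\qquad\sup_{t\ge0}\|A^{J,t}-Y\|=o(1).\tag{6}$$

Let $t_*=\lceil\ell^2\rceil$. After time $t_*$, every run is within $o(1/N)$ of its limit. It therefore suffices to prove the next two lemmas for $t\le t_*$.

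**Lemma 3.** *With probability tending to one, uniformly over $J\subseteq R$, $k>r$ and $0\le t\le\infty$,*
$$N\langle A^{J,t},Z_k\rangle=\xi_k^2-1+o(\ell),\qquad u_k^J(A^{J,t})\le C\epsilon\ell/N .$$

*Proof.* Let $J'=J\cup\{k\}$. Column $k$ is independent of the labels and of run $J'$. Apply Hoeffding's inequality, the Hanson–Wright inequality (P1) of the Appendix, and a union bound. With probability tending to one, for all $J$, $k$ and $t\le t_*$,
$$\xi_k^2\le3\ell,\qquad|\langle A^{J',t}-Y,Z_k\rangle|\le C\ell\|A^{J',t}-Y\|/N=o(\ell/N).\tag{7}$$

Put $U=\max_{t\le t_*}u_k^J(A^{J,t})$ and $\Delta=\max_{t\le t_*}\|A^{J,t}-A^{J',t}\|$. The two initial matrices differ by at most $1/(2\sigma I)\le C\epsilon/N$. Hence (5) and the contraction give $\Delta\le C(U+\epsilon/N)$. By (7), $U\le C\epsilon(\ell/N+\Delta)$. Since $\epsilon\to0$, both $U$ and $\Delta$ are at most $C\epsilon\ell/N$. Together with (7), this proves the lemma. ■

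**Lemma 4.** *With probability tending to one, $\|L^{J,t}-\theta Y\|_\infty=o(1)$ uniformly over $J\subseteq R$ and $1\le t\le\infty$.*

*Proof.* Let $\mathcal G'$ be the part of $\mathcal G$ on which the bounds of Lemma 3 hold. It is invariant under permutations of the samples.

*Step 1: stability.* Consider two datasets in $\mathcal G'$ with the same labels. Suppose that they differ only at entries lying both in four given rows and in a set $K$ of at most $\ell\sqrt I$ irrelevant columns. Use primes for the second dataset and suppress $J$. Let $A=A^t$ come from the first run, so that $\|A\|_\infty\le C$.

The matrix $Z_k-Z'_k$ is supported on the four rows and the corresponding columns. The contribution of these entries to $\langle A,Z_k\rangle$ is a sum of four terms $N^{-2}s_{nk}\mathbf a_n^T\mathbf s_k$, where $\mathbf a_n$ depends only on $A$ and $|\mathbf a_n|\le C\sqrt N$. Lemma 1(iv), applied to both datasets, gives
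$$|\mathbf h(A)-\mathbf h'(A)|\le C\ell I^{1/4}N^{-3/2}=C\ell\Lambda^{1/2}/N .$$
Thus $\mathbf u=\mathbf u(A)$ and $\mathbf u'=\mathbf u'(A)$ satisfy $|\mathbf u-\mathbf u'|\le C\epsilon\ell\Lambda^{1/2}/N$. Now write
$$F(A)-F'(A)=\sum_{k\in K}u_k(Z_k-Z_k')+\sum_j(u_j-u_j')Z_j'.$$
By Lemma 1(iii), the second sum has norm at most $C\ell\epsilon\Lambda^{3/2}/N$. By Lemma 3, each row of $\sum_{k\in K}u_kZ_k$ has length at most
$$\|S_K\|_{\rm op}\,|\mathbf u_K|\le C\ell^{5/2}\epsilon\Lambda ,$$
and the same bound holds with $Z'_k$. Only four rows and columns contribute to the first sum, so its norm is at most $C\ell^{5/2}\epsilon\Lambda/N$.

Both bounds are $o(1/N)$, because $\epsilon\le C\Lambda^{-2}$ and $\Lambda\ge I^\delta$. The initial matrices differ by at most $|K|/(\sigma I)=o(1/N)$. By the contraction, $\|L^t-L'^{\,t}\|=o(1/N)$ uniformly in $t$. Hence there is a deterministic sequence $\tau\to0$ with
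$$\|L^t-L'^{\,t}\|_\infty\le\tau.\tag{8}$$

*Step 2: symmetry.* Fix $J$, $t$ and distinct rows $n,i,n',i'$. Condition on everything except the irrelevant entries of these rows. Suppose that $n,n'$ have the same type and that $i,i'$ have the same type. In the remaining cube, whose dimension is at most $4I$, consider
$$\mathcal E_\pm=\mathcal G'\cap\{\pm(L^t_{ni}-L^t_{n'i'})>\tau\}.$$
Exchanging $n$ with $n'$ and $i$ with $i'$ shows that the two sets have equal probability. If this probability exceeded $I^{-3}$, then by (P4) they would contain points at Hamming distance at most $\sqrt{24I\ell}\le\ell\sqrt I$. This would contradict (8).

There are at most $N^4\le I^2$ choices of rows. By a union bound, with probability tending to one, $|L^t_{ni}-L^t_{n'i'}|\le\tau$ for all such rows, all $J\subseteq R$ and all $t\le t_*$.

By Lemma 1(i), each pair $(n,i)$ has at least $N^2/C$ admissible partners $(n',i')$. By (6), one of them satisfies $L^t_{n'i'}=\theta Y_{n'i'}+o(1)$. Since $Y_{ni}=Y_{n'i'}$, the lemma follows. ■

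*Proof of Theorem 1.* By Lemma 4, the projection is never active for $J\subseteq R$. Since $F$ is invariant under positive scaling, run $\emptyset$ is I-RELIEF. Lemma 2(b) transfers geometric convergence to $\mathbf w^{(t+1)}=2\sigma\mathbf u(A^{t})$. The statement about $\pi_{ni}$ follows from Lemma 4, Lemma 1(i) and $\|L^0\|_\infty=o(1)$. ■

## IV. Limit Weights

**Definition 2.** *The Katz centrality of the interaction graph, with the main effects as sources, is*
$$\mathbf z=\sum_{m\ge0}\lambda^mW^m\mathbf b,\qquad\text{with attenuation}\quad\lambda=\frac\epsilon{1-\rho^2}=\frac\rho{2p(1-\rho^2)}\,\frac{N^2}I .$$

Since $\lambda\to0$, we have $z_j=\lambda^{d_j}(c_j+o(1))$ at finite depth and $z_j=0$ at infinite depth. We interpret $\lambda^\infty$ and $\epsilon^\infty$ as zero.

**Theorem 2.** *Suppose that $\rho\le1-\delta$.*

*(a) If $d_j=0$, then $\kappa\sqrt I\,w_j^*=(1+o_P(1))Nz_j$.*

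*(b) If $j\in R$ and $1\le d_j\le\infty$, then $\xi_j$ converges in law to $G$, and*
$$\kappa\sqrt I\,w_j^*=\big(Nz_j+\xi_j^2-1\big)^++o_P\big(1+N\lambda^{d_j}\big).\tag{9}$$
*After the first step, in contrast, $\kappa\sqrt I\,w_j^{(1)}=(\xi_j^2-1)^++o_P(1)$.*

*(c) $\kappa\sqrt I\max_{k>r}w_k^*=(2+o_P(1))\log I$.*

*Proof.* Write $g_j=\langle A^{\emptyset,\infty},Z_j\rangle$ and $u_j=w_j^*/(2\sigma)$. By Lemma 2, uniformly in $j$,
$$u_j=(1+o(1))\epsilon g_j^+,\qquad\kappa\sqrt I\,w_j^*=(1+o(1))Ng_j^+.\tag{10}$$
For $d_j=0$, equation (6) gives $g_j=\langle Y,Z_j\rangle+o(1)=b_j+o(1)$, which proves (a).

The $\xi_k$ with $k>r$ are independent normalized sums of uniform signs. By (P5), their largest square is $(2+o_P(1))\ell$. Lemma 3 now gives (c).

For (b), put $d=d_j$ and
$$J=\{i\in R:d_i\ge d-1\},\qquad U_m=\sum_{i\in R:\,d_i\ge m}u_i,\qquad U=U_{d-1},$$
with $\infty-1=\infty$.

*Step 1: the run without $J$.* By Definition 1, $\hat f(E\cup\{j\})=0$ for every $E\subseteq R\setminus J$. Thus $s_{nj}$ is orthogonal to every function of $y_n$ and $(s_{ni})_{i\notin J}$. Being a uniform sign, it is independent of these variables. Column $j$ is therefore independent of the labels and run $J$. In particular, $\xi_j$ converges in law to $G$. By (P1) and (6),
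$$N\langle A^{J,\infty},Z_j\rangle=\xi_j^2-1+o_P(1).\tag{11}$$
The same argument applies to $A^{J,0}$. This matrix differs from $A^{\emptyset,0}$ by $O(1/(\sigma I))=o(1/N)$, which proves the statement about $w_j^{(1)}$.

*Step 2: restoring $J$.* Let $V=L^{\emptyset,\infty}-L^{J,\infty}$. By Lemma 4, we may use Lemma 2 with $\eta=o(1)$. Subtracting the two fixed point equations and applying (5), we obtain
$$V=\sum_{i\in J}u_iZ_i+\mu Y+\mathcal TV+o(U+\|V\|),\qquad|\mu|\le CU .$$
By (4), $\|V\|\le CU$. Put $\Sigma=\sum_{i\in J}u_iPZ_iP$. Since $PYP=-P=o(1)$, equation (3) gives $V_\perp=\Sigma+\rho DV_\perp D+o(U)$. Conjugation by $D$ is an involution, so
$$DV_\perp D=\frac{D\Sigma D+\rho\Sigma}{1-\rho^2}+o(U).$$

Feature $j$ has no main effect, so $Z_j=PZ_jP+o(1)$ by Lemma 1(i). Also $P(\mathcal MV)P=DV_\perp D$. Hence
$$g_j-\langle A^{J,\infty},Z_j\rangle=\langle\mathcal MV,Z_j\rangle+o(U)=\langle DV_\perp D,Z_j\rangle+o(U).$$
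Lemma 1(i) also gives $\langle DZ_iD,Z_j\rangle=W_{ji}+o(1)$ and $\langle Z_i,Z_j\rangle=\mathbf 1\{i=j\}+o(1)$. Combining these facts with (11), we find
$$g_j=\frac{\xi_j^2-1+o_P(1)}N+\frac{\sum_{i\in J}W_{ji}u_i+\rho u_j}{1-\rho^2}+o(U_{d-1}).\tag{12}$$

*Step 3: solving the recursion.* We have $U_0\le C\epsilon$. For $1\le m\le\infty$, equations (10) and (12) give $U_m\le C\epsilon U_{m-1}+O_P(\epsilon/N)$. Therefore
$$U_m\le C\epsilon^{m+1}+O_P(\epsilon/N).\tag{13}$$
If $d=\infty$, this reduces (12) to $Ng_j=\xi_j^2-1+o_P(1)$.

For finite $d$, assume inductively that every $i$ of depth $d-1$ satisfies
$$u_i=\epsilon\lambda^{d-1}(c_i+o_P(1))+O_P(\epsilon/N).$$
This holds for $d=1$ by (a). By (13), the features of depth at least $d$ and the last error term contribute $o_P(\lambda^d+1/N)$ to (12). Using (2), we obtain
$$g_j=\lambda^d(c_j+o_P(1))+\frac{\xi_j^2-1+o_P(1)}N .$$
By (10), this continues the induction and proves (9). ■

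## V. Sample Complexity

We say that $j\in R$ is *detected* if $w_j^*>\max_{k>r}w_k^*$.

**Corollary 1.** *Suppose that $\rho\le1-\delta$. Each of the following holds with probability tending to one.*

*(a) Every feature of depth zero is detected, and no feature of infinite depth is detected.*

*(b) Let $1\le d=d_j<\infty$ and $c_j>0$. Feature $j$ is detected if $\liminf Nc_j\lambda^d/(2\log I)>1$, and is not detected if $\limsup Nc_j\lambda^d/(2\log I)<1$. For fixed $\rho$, the sharp threshold is therefore*
$$N_j=\left[\frac2{c_j}\left(\frac{2p(1-\rho^2)}\rho\right)^{d}I^d\log I\right]^{1/(2d+1)}.\tag{14}$$

*(c) If $1\le d=d_j<\infty$ and $N^{2d+1}=o(I^d\log I)$, then feature $j$ is not detected, whatever the value of $c_j$.*

*Proof.* Compare parts (a) and (b) of Theorem 2 with part (c). For the last assertion, use $\lambda\le CN^2/I$. ■

The corollary covers every feature when $f$ has degree at most two. By (c), no width with $\rho\le1-\delta$ improves the order of (14). We give three examples.

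1. For the path $f=(s_1+s_1s_2+\dots+s_{r-1}s_r)/r$, feature $j$ has depth $j-1$ and $c_j=r^{-2j}$. Features $2,3,4,\dots$ require $I^{1/3},I^{2/5},I^{3/7},\dots$ samples, up to the logarithm in (14).
2. For the multiplexer with $m$ address bits, each data bit has $b_i=4^{-m}$, and its interaction with each address bit has strength $4^{-m}$. Although $f$ has degree $m+1$, formula (14) applies to the address bits, with $d=1$ and $c_j=8^{-m}$.
3. For $f=(s_1+s_2s_3)/2$, features 2 and 3 have infinite depth. Throughout the range (1), their scaled weights converge in law to $(G^2-1)^+$. So does the scaled weight of any fixed irrelevant feature, as one sees by adding it to $R$.

## VI. Choice of Kernel Width

The attenuation $\lambda$ grows as $\sigma$ decreases to $\sigma_*$. We now show that the regime of Theorem 1 ends exactly there. Call an iteration *$\eta$-flat* if $|\log(N\pi_{ni}/2)|\le\eta$ for all $n\ne i$. When $\rho\le1-\delta$, every iteration is $o(1)$-flat.

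**Theorem 3.** *For every fixed $\rho>1$, there are $\eta>0$ and $C$ such that, with probability tending to one, one of the first $C\log I$ iterations is not $\eta$-flat.*

*Proof.* We work on $\mathcal G$ and suppose that all the iterations considered are $\eta$-flat. For symmetric zero-diagonal $V$, let $\Pi V$ be obtained by averaging the off-diagonal entries within each block determined by $(y_n,y_i)$. Then $\Pi V=V_\parallel+o(\|V\|)$, and the norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent on the range of $\Pi$.

*Step 1: the linearization applies.* By flatness, $L^t$ varies by at most $2\eta$ along each row of a block. By symmetry, $\|L^t-\Pi L^t\|_\infty\le4\eta$. As in Section III, $L^1=\theta Y+o(1)$. If $L^t\in\mathcal B_{5\eta}$, then (3) and Lemma 2 give
$$\|\Pi L^{t+1}-\theta Y\|\le0.19\|\Pi L^t-\theta Y\|+\omega\eta+o(1).$$
For small $\eta$, induction yields $\|\Pi L^t-\theta Y\|_\infty\le\eta$, and so $L^t\in\mathcal B_{5\eta}$ for $t\ge1$.

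*Step 2: a reference run.* Set $\bar A^0=2\gamma M(0)$, $\bar L^{t+1}=\Pi F(\bar A^t)$ and $\bar A^{t+1}=M(\bar L^{t+1})$. The contraction of $V_\parallel$ in (3) gives $\|\bar L^t-\theta Y\|_\infty=o(1)$ uniformly over $t\ge1$. With $\tilde Z_j=Z_j-\Pi Z_j$, put
$$\zeta^t=F(\bar A^t)-\bar L^{t+1}=\sum_ju_j(\bar A^t)\tilde Z_j,\qquad\zeta=\sum_{k>r}u_k(Y)\tilde Z_k .$$

Condition on the labels, the relevant columns and the two within-class sums of every other column. These determine $\mathbf u(Y)$ and all $\mathbf u(\bar A^t)$. The $\tilde Z_k$ with $k>r$ are conditionally independent and centered, with norm at most one. Hence $\mathbb E\|\sigma\zeta^t\|^2\le C$. On $\mathcal G$, we have $|\mathbf u(\bar A^t)-\mathbf u(Y)|=o(1/\sigma)$, and the coordinates in $R$ are $O(\epsilon)=o(1/\sigma)$. The same second moment bound therefore gives $\zeta^t=\zeta+o_P(1/\sigma)$ for each fixed $t$.

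Next,
$$2\sigma\zeta=\frac{1+o_P(1)}{\kappa\sqrt I}\sum_{k>r}X_k,\qquad X_k=(\xi_k^2-1)^+\tilde Z_k .$$
Given the labels, the $X_k$ are independent, identically distributed and centered. In probability, $\|\tilde Z_k\|\to1$, $\|\tilde Z_k-P\tilde Z_kP\|\to0$ and $\langle\tilde Z_k,\tilde Z_l\rangle\to0$ for $k\ne l$. Every moment of $\xi_k$ is bounded. Thus $I^{-1}\sum_k\|X_k\|^2$ tends in probability to $\mathbb E((G^2-1)^+)^2=\kappa^2$, while $I^{-1}\sum_{k\ne l}\langle X_k,X_l\rangle$ and $I^{-1/2}\sum_k(X_k-PX_kP)$ tend to zero in mean square. Consequently,
$$\sigma\|\zeta\|=\tfrac12+o_P(1),\qquad\zeta=\zeta_\perp+o_P(1/\sigma).\tag{15}$$

Each probability $\Pr(\sigma\|\zeta^t\|>t+1)$ therefore tends to zero, and is at most $C/(t+1)^2$. By dominated convergence, we may assume that $\sigma\|\zeta^t\|\le t+1$ for all $t$.

*Step 3: growth.* Let $V^t=\sigma(L^t-\bar L^t)$. Lemma 1(iii) gives $\|L^0\|\le C/(\sigma N)$. Hence
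$$V^1=\sigma\zeta^0+o(1),\qquad V^{t+1}=\mathcal TV^t+\omega\|V^t\|+\sigma\zeta^t .$$
By (4), the quantities $a_t=\|V^t_\perp\|$ and $a'_t=\|V^t-V^t_\perp\|_*$ satisfy, for a constant $C_1$,
$$\begin{aligned}a_{t+1}&\ge\rho a_t-\omega(a_t+a_t')-C_1(t+1),\\ a'_{t+1}&\le0.99\rho a_t'+\omega(a_t+a_t')+C_1(t+1).\end{aligned}\tag{16}$$

Choose $\rho_1$ strictly between $\max(1,0.99\rho)$ and $\rho$, and let $3\varepsilon_0=\min(\rho-\rho_1,\rho_1-0.99\rho)$. Fix $t_0$ so large that
$$\frac{t_0+2}{t_0+1}\le\rho_1,\qquad\varepsilon_0\frac{\rho^{t_0}-1}{4(\rho+1)}\ge C_1(t_0+1).$$
Unrolling the recursion gives $V^{t_0}=\sum_{m<t_0}\mathcal T^m\sigma\zeta+\omega+o_P(1)$, where the constant in $\omega$ now depends on $t_0$. On matrices of the form $V_\perp$, the operator $\mathcal T$ is self-adjoint with eigenvalues $\pm\rho$. By (15),
$$a_{t_0}\ge\frac{\rho^{t_0}-1}{2(\rho+1)}-\omega-o_P(1),\qquad a'_{t_0}\le\omega+o_P(1).$$

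Now take $\eta$ small enough that $\omega\le\varepsilon_0$ in (16) and that, with probability tending to one, the conditions
$$a_t'\le a_t,\qquad C_1(t+1)\le\varepsilon_0a_t$$
hold at $t=t_0$. Under these conditions, (16) gives $a_{t+1}\ge\rho_1a_t\ge a'_{t+1}$. The conditions therefore persist, and $a_t$ grows geometrically. Step 1 gives $a_t\le C\sigma\le C\sqrt I$, so we reach a contradiction within $C\log I$ iterations. ■

## VII. Conclusion

We have identified what I-RELIEF computes in a high-dimensional binary model. For widths above $\sigma_*$, its hit and miss probabilities stay asymptotically uniform. Their small deviations from uniformity carry weight outward from the main effects, with a factor of at most order $N^2/I$ at each edge of the interaction graph. The limit is a Katz centrality, and comparing it with the largest irrelevant weight gives the thresholds (14).

Three questions remain open.

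1. When $f$ has higher degree, a feature of finite depth may have $c_j=0$. For such a feature we obtain only a lower bound on the sample size.
2. For widths below $\sigma_*$, we show that the nearly uniform regime breaks down. We do not determine whether the algorithm then converges elsewhere, or what it selects.
3. Unbalanced classes and non-binary features change the operator $\mathcal T$, and may change the exponents.

## VIII. Appendix – Proofs of Lemmas 1 and 2

We use the following standard facts, where $c$ and $C$ are absolute constants. For (P1)–(P3) see [13], for (P4) see [14], and for (P5) see [15].

- **(P1)** If $\mathbf s$ is a uniform sign vector and $B$ is a fixed zero-diagonal matrix, then $\Pr(|\mathbf s^TB\mathbf s|>x\|B\|_F)\le2e^{-cx}$ for $x\ge1$.
- **(P2)** Let $H_k$ be independent positive semidefinite $m\times m$ matrices with $\|H_k\|_{\rm op}\le1$ and $\|\sum_k\mathbb EH_k\|_{\rm op}\le v$. Then $\mathbb E\|\sum_k(H_k-\mathbb EH_k)\|_{\rm op}\le C(\sqrt{v\log2m}+\log2m)$.
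- **(P3)** An $N\times m$ matrix of independent uniform signs has operator norm at most $C(\sqrt N+\sqrt m+x)$ with probability at least $1-2e^{-x^2}$.
- **(P4)** Two subsets of $\{\pm1\}^m$, each of probability at least $a$, contain points at Hamming distance at most $\sqrt{2m\log(1/a)}$.
- **(P5)** If $\xi$ is a normalized sum of $N$ independent uniform signs, then $\Pr(\xi>x)/\Pr(G>x)\to1$ whenever $0\le x=o(N^{1/6})$.

*Proof of Lemma 1.* It suffices to prove each estimate in probability. We can then choose deterministic $o(1)$ sequences and let $\mathcal G$ be the event on which all the estimates hold. This event is permutation invariant.

Part (i) follows from the law of large numbers and the central limit theorem. Part (iv) follows from (P3) with $x^2=2\ell^2\sqrt I$ and a union bound. In (ii) and (iii), the $r$ columns in $R$ are negligible because $\Lambda\to\infty$.

For (ii), condition on labels with $\sum_ny_n=o(N)$, and let $\psi_k=\mathbf 1\{\xi_k^2>1\}$. We have $\mathbb E\langle B,Z_k\rangle^2\le2\|B\|^2/N^2$. By (P2), the operator $B\mapsto\sum_{k>r}\psi_k\langle B,Z_k\rangle Z_k$ is within $o_P(\Lambda^2)$ of its mean.

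To compute the mean, put $a_n=y_ns_{nk}$ and $\mu_m=\mathbb E[\psi_ka_1\cdots a_m]$. The sum of the products of the $a_n$ over ordered pairs of distinct indices is $N(\xi_k^2-1)$. Over ordered quadruples of distinct indices, it is $N^2(\xi_k^4-6\xi_k^2+3)+N(8\xi_k^2-6)$. Symmetry, the central limit theorem and Gaussian integration by parts give
$$\mu_0\to p,\qquad N\mu_2\to q-p,\qquad N^2\mu_4\to-2(q-p).$$
For symmetric zero-diagonal $B$, grouping terms by the number of shared indices yields
$$\begin{aligned}
\mathbb E\,\psi_k(\mathbf s_k^TB\mathbf s_k)^2&=2\mu_0\|B\|_F^2+4\mu_2\big(|B\mathbf y|^2-\|B\|_F^2\big)+\mu_4\big((\mathbf y^TB\mathbf y)^2-4|B\mathbf y|^2+2\|B\|_F^2\big)\\
&=2p\|B\|_F^2+2(q-p)\big(2|Be_1|^2-(e_1^TBe_1)^2\big)+o(\|B\|_F^2)\\
&=2N^2\big(\langle B,\bar QB\rangle+o(\|B\|^2)\big).
\end{aligned}$$
Both operators in (ii) are self-adjoint and annihilate antisymmetric matrices. The diagonal of $\bar QB$ has norm $O(N^{-1/2}\|B\|)$. Polarization therefore proves (ii).

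For (iii), let $X_k=N\langle B,Z_k\rangle$ with $\|B\|\le1$. By (P1), $\mathbb EX_k^4\le C$. By (P2), $I^{-1}\sum_kX_k^2$ is within $o_P(1)$ of its mean, uniformly in $B$. For fixed $m$, the function $\min(x^2,m^2)$ is $2m$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [14], with independent uniform signs $\varepsilon_k$, give
$$\mathbb E\sup_B\Big|\frac1I\sum_k\big(\min(X_k^2,m^2)-\mathbb E\min(X_k^2,m^2)\big)\Big|\le\frac{CmN}I\,\mathbb E\Big\|\sum_k\varepsilon_kZ_k\Big\|\le\frac{Cm}\Lambda .$$
Subtracting the two averages, we obtain $I^{-1}\sum_k(X_k^2-m^2)^+\le C/m^2+o_P(1)$ uniformly in $B$. By a diagonal argument, this holds simultaneously for all positive integers $m\le m_I$, for some $m_I\to\infty$. Hence
$$\frac1I\sum_{k\in K}X_k^2\le m^2\frac{|K|}I+\frac C{m^2}+o_P(1).$$
Taking $m=\min(m_I,\lceil(I/|K|)^{1/4}\rceil)$ proves (iii). ■

*Proof of Lemma 2.* (a) On $\mathcal B_\eta$, both $N\pi_{ni}/2$ and $\gamma_n/\gamma$ equal $1+O(\eta)+o(1)$. This gives the entrywise bound. In a direction $V$, the derivative of $M(L)_{ni}$ is
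$$M(L)_{ni}\Big[V_{ni}-v_n(y_i)+(1-\gamma_n)\big(v_n(y_n)-v_n(-y_n)\big)\Big],\qquad v_n(a)=\sum_{m\ne n:\,y_m=a}\pi_{nm}V_{nm}.\tag{17}$$
Replace $M(L)_{ni}$ by $y_ny_i$, $\gamma_n$ by $\gamma$, and the weighted averages by plain class averages. This shows that (17) equals $(\mathcal MV)_{ni}$ up to an error of at most $(C\eta+o(1))(|V_{ni}|+\bar v_n)$, where $\bar v_n$ is the root mean square of row $n$ of $V$. The diagonal of $\mathcal MV$ has norm $O(N^{-1/2}\|V\|)$. Integrating along the segment from $L'$ to $L$ proves the expansion.

On $\{\|L\|_\infty\le1\}$, we have $\pi_{ni}\le C/N$, so (17) gives the Lipschitz bound. If $\|L\|_\infty=o(1)$, then $\gamma_n=\frac12+o(1)$ and $\pi_{ni}=(2+o(1))/N$, which gives the last assertion.

(b) Let $Q$ be the operator on the left of Lemma 1(ii), with the columns in $J$ omitted. The estimate of Lemma 1(ii) still holds for $Q$, since $|J|\le r+1$. Write $\mathbf h_0=\mathbf h^J(Y)$. Because $\bar QY=qY+o(1)$,
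$$|\mathbf h_0|^2=\langle Y,QY\rangle=(2q+o(1))\Lambda^2,\qquad F^J(Y)=\frac{QY}{2\sigma|\mathbf h_0|}=\theta Y+o(\rho).$$
Lemma 1(iii) gives $|\mathbf h^J(A)-\mathbf h^J(A')|\le C\Lambda\|A-A'\|$. The assertions about $|\mathbf h^J|$ and $\mathbf u^J$ follow.

Let $K$ be the set of $j$ for which $\langle A,Z_j\rangle$, $\langle A',Z_j\rangle$ and $\langle Y,Z_j\rangle$ are neither all positive nor all negative. For such $j$, either $|\xi_j^2-1|\le\eta^{2/3}$, or one of $N|\langle A-Y,Z_j\rangle|$ and $N|\langle A'-Y,Z_j\rangle|$ exceeds $\eta^{2/3}$. The squares of the last two quantities sum over $j$ to at most $CI\eta^2$. With Lemma 1(i), this gives $|K|/I\le C\eta^{2/3}+o(1)$.

Put $B=A-A'$. For $j\notin J\cup K$, the difference $h_j^J(A)-h_j^J(A')$ equals $\mathbf 1\{\xi_j^2>1\}\langle B,Z_j\rangle$. For $j\in K\setminus J$, the error in this identity is at most $|\langle B,Z_j\rangle|$. By Lemma 1(iii), the error vector has length at most $\omega\Lambda\|B\|$.

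Within distance $\omega\Lambda$ of $\mathbf h_0$, the derivative of $\mathbf h\mapsto\mathbf h/|\mathbf h|$ differs from $|\mathbf h_0|^{-1}(\mathrm{Id}-\mathbf h_0\mathbf h_0^T/|\mathbf h_0|^2)$ by at most $\omega/\Lambda$ in operator norm. Consequently,
$$F^J(A)-F^J(A')=\frac1{2\sigma|\mathbf h_0|}\left(QB-\frac{\langle QY,B\rangle}{|\mathbf h_0|^2}QY\right)+\frac\Lambda\sigma\,\omega\|B\| .$$
By Lemma 1(ii), the right side equals $\mathcal QB+\rho\omega\|B\|$. ■
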